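\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Removing hidden population stratification from Mendelian randomization with negative control outcomes: minimax rates for many weak unlinked instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bivariate rerandomized inverse variance weighted estimator corrects Mendelian randomization (MR) for sample structure once the parameters of that structure are supplied. Negative control outcomes are then used to check the result. We ask how much hidden stratification the controls can themselves remove. Our model has one cohort of $n$ individuals, $p\gtrsim n$ unlinked variants, linear polygenic effects that are independent of ancestry, and balanced pleiotropy. There are $r$ unobserved ancestry axes of any strength and $m$ control traits that satisfy a relevance condition. We determine the minimax rate for the causal effect for all fixed $r,m\ge1$ and four types of control.

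Suppose that $p\asymp n$ and that the genetic variance of the exposure is bounded below. With $m<r$ negative controls, the rate is $n^{-1/(4(r-m)+2)}$. With $m\ge r$ heritable negative controls whose mutual genetic correlations are unknown, it is $n^{-1/4}$, however large $m$ is. The rate $n^{-1/2}$ is recovered by $2r$ controls that are genetically uncorrelated with all the other traits, or by $r$ non-heritable controls, and neither number can be reduced. We also construct a confidence interval that is valid for up to $\sqrt n$ axes without the relevance condition. When that condition holds, its length has the optimal order among all intervals with this guarantee.
\end{abstract}

\noindent{\it Keywords:} causal inference, Mendelian randomization, minimax rate, negative control, population stratification

\section{Introduction}

Mendelian randomization (MR) estimates the effect of an exposure on an outcome by treating single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). Population stratification undermines this design, because ancestry is related to both genotypes and environments. Principal components give only partial protection, since they miss any axis of ancestry whose strength lies below a sharp threshold (Baik, Ben Arous, and P\'ech\'e 2005; Patterson, Price, and Reich 2006). The remaining bias is small for each SNP but accumulates in polygenic analyses (Zaidi and Mathieson 2020; Blanc 2024).

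Liu et al.\ (2026) proposed the bivariate rerandomized inverse variance weighted (BRIVW) estimator, building on Ye, Shao, and Kang (2021) and Ma, Wang, and Wu (2023). It handles weak IVs, the winner's curse and sample structure together. Like MR-APSS (Hu et al.\ 2022), it takes the sample-structure parameters from linkage disequilibrium (LD) score regression (Bulik-Sullivan et al.\ 2015) and treats them as known. Its authors list this dependence as their first limitation. To check the correction, they follow Sanderson et al.\ (2021) and analyze five pigmentation traits as negative control outcomes.

A trait that reveals stratification might also be used to remove it. Two difficulties arise. First, controls such as hair color are heritable, so their SNP associations mix stratification with real genetic effects. Second, an ancestry axis can be too weak to estimate accurately and still cause a bias of many standard errors. Identification results for proxy variables (Kuroki and Pearl 2014; Miao, Geng, and Tchetgen Tchetgen 2018) and for negative controls with invalid IVs (Dukes et al.\ 2025) concern a fixed number of variables and do not cover this regime. Huang, Robinson, and Locatello (2026) address stratification through data from several environments instead.

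We determine how accurately control traits can correct MR in a linear polygenic model with unlinked SNPs, balanced pleiotropy, and genetic effects independent of ancestry. Theorem~1 gives matching upper and lower bounds for every fixed number $r$ of axes and $m$ of relevant controls. The rate available without stratification is restored by $2r$ genetically separate controls or $r$ non-heritable ones, uniformly over the strength of the axes, and by no fewer. Controls that may share genetic effects, as pigmentation traits do, never restore it. Theorem~2 gives a rate-optimal confidence interval whose validity does not depend on the controls being relevant.

Several of our tools have earlier sources. Janzing and Sch\"olkopf (2018) and Rendsburg et al.\ (2022) measure confounding through the alignment of a regression vector with the spectrum of a covariance matrix, and Kong and Valiant (2018) estimate the associated moments. Moment matching and annihilating polynomials give similar exponents for finite mixtures (Heinrich and Kahn 2018; Wu and Yang 2020). The algebra behind the sufficiency of two groups of $r$ controls is that of Anderson and Rubin (1956) and Kuroki and Pearl (2014). To our knowledge, the necessity results, the rates and the interval are new.

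Section~2 states the model, and Section~3 relates it to the BRIVW estimator. Section~4 presents the procedures and the two theorems. Section~5 discusses their scope. The proofs are in the appendices.

\section{Notation and Assumptions}

We observe genotype vectors $G_1,\dots,G_p\in\R^n$ and a trait matrix $V=(X,Y,N_1,\dots,N_m)\in\R^{n\times d}$, where $d=m+2$. Its columns are the exposure, the outcome and the controls. Let
\[
G=(G_1,\dots,G_p),\qquad S=GG^\top/p,\qquad \phi=n/p,
\]
and fix a large constant $K$.

\begin{assumption}
We have $p\ge n/K$ and
\[
G_j=Z_j+\phi^{1/4}\sum_{i=1}^r\theta_i^{1/2}F_{ij}\,o_i ,
\]
where $o_1,\dots,o_r\in\R^n$ are unknown orthonormal vectors and $\theta_i\ge0$ are unknown. The $F_{ij}$ and the entries of the $Z_j$ are independent, with mean $0$, variance $1$ and sub-Gaussian norm at most $K$. With $\tau=\sum_i\theta_io_io_i^\top$, the covariance $\Sigma=I+\sqrt\phi\,\tau$ of $G_j$ satisfies $\tr\Sigma\le Kn$.
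\end{assumption}

Here $o_i$ is an axis of ancestry and $F_{ij}$ is the standardized allele frequency gradient of SNP $j$ along it. The principal component threshold is $\theta_i=1$. Strengths far below and far above it are both allowed.

\begin{assumption}
The traits satisfy $V=\sum_jG_jB_j^\top+U$, where $U$ is any fixed matrix with $\|U\|_F^2\le Kn$. The effects $B_j\in\R^d$ are independent of each other and of $G$. They have mean $0$ and covariance $\Omega/p$, and $p^2\E\|B_j\|^4\le K^2$. The first two coordinates of $B_j$ are $\gamma_j$ and $\beta\gamma_j+\alpha_j$, where $\operatorname{Cov}(\gamma_j,\alpha_j)=0$ and $|\beta|\le K$. Finally, $\Omega_{XX}\ge h^2$ for some $h\in(0,1]$.
\end{assumption}

Thus the causal effect is $\beta=\Omega_{XY}/\Omega_{XX}$, and the pleiotropic effects $\alpha_j$ are balanced. The matrix $U$ collects all non-genetic influences, including unmeasured confounders. Its columns may be related to each other and to ancestry in any way. Define the loading of the traits on axis $i$ by
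\[
\lambda_i=n^{-1/2}U^\top o_i\in\R^d,
\]
and let $\Lambda$ be the $r\times d$ matrix with rows $\lambda_i^\top$. Note that $\|\Lambda\|_F^2\le K$. The next condition says that the controls are relevant to ancestry and are not redundant.

\begin{assumption}
Every submatrix of $\Lambda$ formed by $\min(m,r)$ control columns has smallest singular value at least $1/K$.
\end{assumption}

We distinguish four types of control according to what is known about $\Omega$. Each type is a special case of the one before it.
\begin{itemize}
\item Type I (auxiliary traits): nothing is assumed.
\item Type II (negative controls): $\Omega_{XN}=0$.
\item Type III (genetically separate controls): $\Omega_{XN}=\Omega_{YN}=0$ and $\Omega_{NN}$ is diagonal.
\item Type IV (non-heritable controls): $\Omega_{NN}=0$.
\end{itemize}

\noindent\textbf{Remark.} Type II is the usual notion in MR: the exposure has no effect on the control, and pleiotropy is balanced. None of the types restricts the non-genetic correlations among the traits.

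We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C>0$ may change between lines. They never depend on $n$, $p$, $h$ or the unknown parameters.

\section{Overview of the BRIVW Estimator}

The BRIVW estimator subtracts an error covariance from each product of SNP--exposure and SNP--outcome estimates, after adjusting both for IV selection. Take $\hat\gamma_j=G_j^\top X/n$ and $\hat\Gamma_j=G_j^\top Y/n$, with equal weights and no selection. If the subtracted covariance reflects sample overlap alone, the estimator is
\[
\frac{\sum_j(\hat\gamma_j\hat\Gamma_j-X^\top Y/n^2)}{\sum_j(\hat\gamma_j^2-X^\top X/n^2)}
=\frac{X^\top(S-I)Y}{X^\top(S-I)X}.
\]
Under Assumptions~1--2,
\[
\frac{\E\,V^\top(S-I)V}{n\phi}
=\frac{\E\tr(S^2-S)}{n\phi}\,\Omega+\phi^{-1/2}\sum_i\theta_i\lambda_i\lambda_i^\top .
\]
The last term is the stratification part of the sample structure, which BRIVW must obtain externally. When $p\asymp n$, it can be of order one even if every $\theta_i<1$.

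Let $\kappa=nh^2/p$ measure the average IV strength; it is bounded under Assumption~1. With known sample structure and no selection, Liu et al.\ (2026) obtain an error of order $1/(\kappa\sqrt p)$ in their summary-data model. We compare this benchmark with the rates
\[
\rho_s=\min\Big\{1,\ \frac{1}{h^2}\sqrt{\frac pn}\;n^{-1/(2s)}\Big\}
=\min\Big\{1,\ \frac{n^{(s-1)/(2s)}}{\kappa\sqrt p}\Big\},\qquad s=1,2,\dots
\]
The benchmark is $\rho_1$. When $p\asymp n$ and $h\asymp1$, we have $\rho_s\asymp n^{-1/(2s)}$.

\section{Methods}

\subsection{Separating genetic covariance from stratification}

Let $w_0\in(0,1)$ be a small constant that depends only on $K$; it is chosen in Appendix~A. For $0<w\le w_0$, define
\[
H(w)=\Big(1-\frac w{\sqrt\phi}\Big)I+\frac{w}{\sqrt\phi\,(1-w\sqrt\phi)}\,S,
\qquad
\hat T(w)=\frac1nV^\top H(w)^{-1}V,
\]
using the pseudoinverse if $H(w)$ is singular. Fix an integer $L\ge2$, put $w_l=w_0/(l+1)$ for $0\le l\le L$, and set
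\[
\zeta(\theta)=\frac\theta{1+\theta},\qquad
\pi(\theta)=\frac{(1+\theta)^L}{\prod_{l=0}^L(1+w_l\theta)}.
\]
Both functions are nonnegative and bounded, and they extend continuously to $\theta=\infty$. Partial fractions give constants $\mu_{kl}$ such that
\[
\pi(\theta)\zeta(\theta)^k=\sum_{l=0}^L\frac{\mu_{kl}}{1+w_l\theta},\qquad 1\le k\le L.
\]
Our procedures use the data only through the $d\times d$ matrices $\hat M_k=\sum_l\mu_{kl}\hat T(w_l)$.

A \emph{candidate} is a tuple $\omega=(\beta,\Omega,(\theta_i,\lambda_i)_i)$ with finitely many axes that satisfies
\[
\Omega\succeq0,\quad \tr\Omega\le K,\quad \Omega_{XY}=\beta\,\Omega_{XX},\quad|\beta|\le K,\quad\theta_i\in[0,\infty],\quad\textstyle\sum_i\|\lambda_i\|^2\le K.
\]
The true parameters form a candidate $\omega_0$. Define
\[
M_k(\omega)=\one\{k=1\}\sqrt\phi\,\Omega+\sum_i\pi(\theta_i)\zeta(\theta_i)^k\lambda_i\lambda_i^\top,
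\qquad
\dist(\omega)=\max_{1\le k\le L}\|\hat M_k-M_k(\omega)\|.
\]

\begin{lemma}
Suppose that Assumptions~1--2 hold with $r\le\sqrt n$. There are $C_1$ and $n_0$, depending only on $(K,m,L)$, such that for $n\ge n_0$,
\[
\E\min\{1,\dist(\omega_0)\}\le C_1n^{-1/2}.
\]
\end{lemma}

Appendix~A contains the proof. Genetic covariance enters only the first moment, whereas stratification enters all of them. Stratification can therefore be learned from the higher moments, and from those entries of the first moment where $\Omega$ is known to vanish.

\subsection{The control-adjusted estimator}

Take $L=2r+3$. Let $\hat\omega$ be a measurable minimizer of $\dist$ over the compact set of candidates that have $r$ axes, satisfy Assumption~3 and are of the given type. The control-adjusted estimator $\hat\beta$ is the first component of $\hat\omega$. It requires no knowledge of $h$ or of the strengths $\theta_i$. It selects no SNPs, so it has no winner's curse.

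\begin{table}[ht]
\centering
\caption{The index $s$ of the minimax rate $\rho_s$ with $r$ axes and $m$ controls.}
\begin{tabular}{lccc}
\toprule
Type of control & $m<r$ & $r\le m<2r$ & $m\ge2r$\\
\midrule
I: auxiliary traits & $2(r-m)+3$ & 3 & 3\\
II: negative controls & $2(r-m)+1$ & 2 & 2\\
III: genetically separate & $2(r-m)+1$ & 2 & 1\\
IV: non-heritable & $2(r-m)+1$ & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}
Fix $r,m\ge1$ and a type of control, and let $K$ be sufficiently large in terms of $(r,m)$. Let $\mathcal P$ consist of all models of that type that satisfy Assumptions~1--3, and let $s$ be as in Table~1. There are $c,C,n_0$, depending only on $(r,m,K)$, such that for all $n\ge n_0$, $p\ge n/K$ and $h\in(0,1]$,
\[
c\rho_s\le\inf_{\tilde\beta}\sup_{\mathcal P}\E|\tilde\beta-\beta|
\le\sup_{\mathcal P}\E|\hat\beta-\beta|\le C\rho_s .
\]
The infimum is over all possibly randomized estimators based on $(G,V)$. In particular, uniformly consistent estimation is possible if and only if $\kappa\sqrt p\,/\,n^{(s-1)/(2s)}\to\infty$.
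\end{theorem}

The proof is completed in Appendix~D. Because the lower bound allows any use of $(G,V)$, it covers principal component adjustment, mixed models, IV selection and two-sample analyses of subsets of the cohort.

A heuristic for $r=1$ explains the last two columns of the table. The bias in $M_{1,XY}$ is $\pi\zeta\lambda_X\lambda_Y$. For types III, II and I, respectively, it equals
\[
\frac{M_{1,XN_2}M_{1,N_1Y}}{M_{1,N_1N_2}},\qquad
\frac{M_{1,XN_1}M_{2,N_1Y}}{M_{2,N_1N_1}},\qquad
\frac{M_{2,XN_1}M_{2,N_1Y}}{M_{3,N_1N_1}}.
\]
An error $\epsilon$ in the moments changes these ratios by about $\epsilon$, $\epsilon/\zeta$ and $\epsilon/\zeta^2$. Making no correction costs about $\zeta$. The worst choice of $\zeta$ gives the errors $\epsilon$, $\epsilon^{1/2}$ and $\epsilon^{1/3}$.

The first column behaves differently. When $m<r$, heritability of the controls has no effect on the rate. Moreover, $m+1$ relevant auxiliary traits give the same rate as $m$ non-heritable controls. In this range the negative control assumption is worth exactly one trait.

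\subsection{Inference without the relevance condition}

An analyst may not know $r$, and may doubt that the controls reflect every axis. Let $\mathcal P^*$ consist of all type II models that satisfy Assumptions~1--2 with at most $\sqrt n$ axes. Assumption~3 is not imposed. For $\alpha\in(0,1/2)$, let $\mathrm{CI}$ be the smallest closed interval containing the values $\beta$ of all type II candidates with at most $\sqrt n$ axes and
\[
\dist(\omega)\le C_1/(\alpha\sqrt n).
\]

Let $x,y\in\R^d$ be the coordinate vectors of the exposure and the outcome. Call $\delta\in\R^d$ a \emph{control vector} if its first two coordinates vanish. We say that a candidate or model \emph{leaves at most $q$ axes uncovered, with bound $K'$}, if for each $v\in\{x,y\}$ there is a control vector $\delta$ with $\|\delta\|\le K'$ such that $\lambda_i^\top(v-\delta)\ne0$ for at most $q$ indices $i$. By Lemma~B.1, Assumption~3 implies this with $q=(r-m)_+$ and $K'$ depending only on $(r,m,K)$.

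\begin{theorem}
Fix $m\ge1$, $L\ge2$ and $\alpha\in(0,1/2)$. The following hold for all sufficiently large $n$, all $p\ge n/K$ and all $h\in(0,1]$.
\begin{enumerate}
\item[(i)] $\Pr(\beta\in\mathrm{CI})\ge1-\alpha$ for every model in $\mathcal P^*$.
\item[(ii)] If a model in $\mathcal P^*$ leaves at most $q$ axes uncovered with bound $K'$, and $2q+2\le L$, then the expected length of $\mathrm{CI}$ is at most $C\rho_{2q+2}$. Here $C$ depends only on $(K,K',m,L,\alpha)$.
\item[(iii)] Fix $r\ge1$, put $q=(r-m)_+$, and let $K$ be sufficiently large in terms of $(r,m)$. Consider any interval with coverage at least $1-\alpha$ over the type IV models in $\mathcal P^*$ with at most $r+1$ axes. Its expected length is at least $c\rho_{2q+2}$ at some type IV model with $r$ axes that satisfies Assumptions~1--3. Here $c$ depends only on $(r,m,K,\alpha)$.
\end{enumerate}
\end{theorem}

The proof is also in Appendix~D. Suppose that $p\asymp n$, $h\asymp1$ and the controls cover every axis. Then the interval has expected length $O(n^{-1/4})$, even if the number of axes grows. No choice of control type improves this order if the interval must also allow for one overlooked axis.

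\section{Discussion}

In the model studied here, negative controls can remove stratification that principal components cannot detect. The rate depends on the genetic relations among the controls as well as on their number. Once a group of possibly related negative controls covers the axes, adding further traits of the same kind leaves the rate at $\rho_2$. This suggests choosing controls from unrelated biological systems, or choosing relevant variables that are not heritable.

The results have several limitations. First, they concern rates. We have not optimized the constants, derived a limiting distribution or carried out numerical studies, and the procedures require individual-level data. Second, the model excludes LD and any dependence between effect sizes and allele frequency gradients, such as natural selection can produce. Third, the lower bounds use normal genotypes and normal effects, for which $\alpha_j$ and $\gamma_j$ are independent. They do not rule out faster rates under further assumptions, such as non-normal effects or the heritability model of LD score regression, or with family data.

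\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=0pt}
\item Anderson, T. W., and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp.} 5, 111--150.
\item Bai, Z. D., Miao, B. Q., and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35, 1532--1572.
\item Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.
\item Blanc, J. G. (2024). \emph{Testing for Differences in Polygenic Scores in the Presence of Confounding}. PhD thesis, University of Chicago.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Bulik-Sullivan, B. K., et al. (2015). LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. \emph{Nat. Genet.} 47, 291--295.
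\item Dukes, O., et al. (2025). Using negative controls to identify causal effects with invalid instrumental variables. \emph{Biometrika} 112.
\item Heinrich, P., and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.
\item Hu, X., et al. (2022). Mendelian randomization for causal inference accounting for pleiotropy and sample structure using genome-wide summary statistics. \emph{PNAS} 119.
\item Huang, S., Robinson, M., and Locatello, F. (2026). Addressing instrument-outcome confounding in Mendelian randomization through representation learning. arXiv:2602.19782.
\item Janzing, D., and Sch\"olkopf, B. (2018). Detecting confounding in multivariate linear models via spectral analysis. \emph{J. Causal Inference} 6.
\item Kong, W., and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS} 31.
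\item Kuroki, M., and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika} 101, 423--437.
\item Liu, X., Su, Y., Zeng, C., Ma, Y., Xu, S., Yin, P., and Wang, P. (2026). Simultaneously accounting for the winner's curse and sample structure in Mendelian randomization: bivariate rerandomized inverse variance weighted estimator. arXiv:2603.06078.
\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\item Ma, X., Wang, J., and Wu, C. (2023). Breaking the winner's curse in Mendelian randomization: rerandomized inverse variance weighted estimator. \emph{Ann. Statist.} 51, 211--232.
\item Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\item Onatski, A., Moreira, M. J., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 1204--1231.
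\item Patterson, N., Price, A. L., and Reich, D. (2006). Population structure and eigenanalysis. \emph{PLoS Genet.} 2, e190.
\item Rendsburg, L., Vankadara, L. C., Ghoshdastidar, D., and von Luxburg, U. (2022). A consistent estimator for confounding strength. arXiv:2211.01903.
\item Sanderson, E., Richardson, T. G., Hemani, G., and Davey Smith, G. (2021). The use of negative control outcomes in Mendelian randomization to detect potential population stratification. \emph{Int. J. Epidemiol.} 50, 1350--1361.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wu, Y., and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\item Ye, T., Shao, J., and Kang, H. (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. \emph{Ann. Statist.} 49, 2079--2100.
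\item Zaidi, A. A., and Mathieson, I. (2020). Demographic history mediates the effect of stratification on polygenic scores. \emph{eLife} 9, e61548.
\end{list}}

\clearpage
\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}
\begin{center}{\bf\large Supporting Information}\end{center}

Throughout, $n$ is sufficiently large. We use three standard results.
\begin{enumerate}
\item[(F1)] Let $\xi_1,\dots,\xi_p\in\R^k$ be independent, centered and isotropic, with bounded sub-Gaussian norms. With probability at least $1-2e^{-u^2}$, we have $\|p^{-1}\sum_j\xi_j\xi_j^\top-I\|\le C\max(\varepsilon,\varepsilon^2)$, where $\varepsilon=(\sqrt k+u)/\sqrt p$ (Vershynin 2018, Theorem~4.6.1).
\item[(F2)] If $f$ is a function of independent variables and $f_j$ does not depend on the $j$th one, then $\E|f-\E f|^2\le\sum_j\E|f-f_j|^2$ (Boucheron, Lugosi, and Massart 2013, Theorem~3.1).
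\item[(F3)] If $\psi$ is an $\ell$-Lipschitz function of a standard normal vector, then $\E e^{u(\psi-\E\psi)}\le e^{u^2\ell^2/2}$ (ibid., Theorem~5.5).
\end{enumerate}

\section{Proof of Lemma 1}

We use the leave-one-out resolvent method; see, for example, Bai, Miao, and Pan (2007). We give the details because the bounds must be uniform as $\phi\to0$ and for unbounded $\theta_i$.

\subsection{Bounds for the resolvent}

Fix $w\in(0,w_0]$ and put
\[
\chi=1-w\sqrt\phi,\qquad a=1-w/\sqrt\phi,\qquad b=w/(\chi\sqrt\phi),
\]
so that $H=H(w)=aI+bS$. We require $w_0\sqrt K\le1/2$, which gives $1/2\le\chi\le1$. Then
\begin{equation}\label{eq:scalars}
\chi^{-1}=1+\frac{bn}p,\qquad aI+b\chi\Sigma=I+w\tau,\qquad \frac{bn}p\le1,\qquad\frac{b^2}p\le\frac{4w^2}n .
\end{equation}

The vector $\xi_j=\Sigma^{-1/2}G_j$ is the image of a vector with independent standardized sub-Gaussian entries under a matrix with orthonormal rows. It is therefore isotropic and sub-Gaussian, and $\E|\xi_j^\top M\xi_j-\tr M|^2\le C\|M\|_F^2$ for any fixed complex matrix $M$.

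Write $G=Z+AF$, where $AA^\top=\Sigma-I$ and $F=(F_{ij})$. By (F1), there is $C_0=C_0(K)$ such that the event
\[
\mathcal E=\Big\{\big\|p^{-1}\textstyle\sum_j\xi_j\xi_j^\top-I\big\|\le C_0\sqrt\phi,\ \ \|Z\|^2\le C_0p,\ \ FF^\top\succeq pI/4\Big\}
\]
has probability at least $1-Ce^{-cn}$. The same holds when any one SNP is omitted.

On $\mathcal E$ we have $S\succeq(1-C_0\sqrt\phi)I$. Requiring $C_0w_0\le1/2$ gives
\[
H\succeq aI+(w/\sqrt\phi)S\succeq I/2.
\]
Also, $\frac12\|A^\top u\|\le(u^\top Su)^{1/2}+C_0^{1/2}$ for every unit vector $u$, so $\Sigma\preceq C(I+S)$ on $\mathcal E$.

To control the complement of $\mathcal E$, put $\tilde a=a+\mathrm i/n$ and
\[
R=(\tilde aI+bS)^{-1},\qquad\tilde R=\Sigma^{1/2}R\,\Sigma^{1/2},\qquad\tilde R_*=(\tilde a\Sigma^{-1}+b\chi I)^{-1}.
\]
Let $\tilde R_j$ be $\tilde R$ with the term $G_jG_j^\top/p$ removed from $S$. We have $\|R\|\le n$ always and $\|R\|\le2$ on $\mathcal E$. Since $SR=(I-\tilde aR)/b$, the norms of $(I+S)R$ and $\tilde R$ are at most $C/w$ on $\mathcal E$, and at most $Cn^2/w$ everywhere. By \eqref{eq:scalars}, $\|\tilde R_*\|\le\sup_{\theta\ge0}(1+\sqrt\phi\,\theta)/(1+w\theta)$. Hence
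\[
\|\tilde R\|,\quad\|\tilde R_j\|,\quad\|\tilde R_*\|
\]
have $L^{16}$ norms at most a number $C_R$. We can take $C_R=C/w$ in general and $C_R=3$ when $\tau=0$. The $L^{16}$ norm of $\|(I+S)R\|$ is at most $C/w$.

\subsection{Approximation of bilinear forms}

\begin{lemma}\label{lem:resolvent}
If $w_0$ is sufficiently small in terms of $K$, then for fixed unit vectors $u,u'$,
\[
\big\|u^\top\{R-(I+w\tau)^{-1}\}u'\big\|_{L^2}+\big\|n^{-1}\tr R-1\big\|_{L^2}\le Cn^{-1/2},
\]
where $C$ depends only on $K$ and $w$.
\end{lemma}

\begin{proof}
Up to \eqref{eq:bootstrap}, constants depend only on $K$ and $C_R$, and $u,u'$ may be complex. The Sherman--Morrison formula gives
\[
\tilde R=\tilde R_j-\frac bp\chi_j\tilde R_j\xi_j\xi_j^\top\tilde R_j,\qquad \xi_j^\top\tilde R=\chi_j\xi_j^\top\tilde R_j,
\]
where
\[
\chi_j=\Big(1+\frac bp\xi_j^\top\tilde R_j\xi_j\Big)^{-1}=1-\frac bp\xi_j^\top\tilde R\xi_j .
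\]
The last expression and $b/p\le1/n$ show that $\|\chi_j\|_{L^8}\le C$. Since $\xi_j$ is independent of $\tilde R_j$, we also have $\|u^\top\tilde R_j\xi_j\|_{L^8}\le C$. H\"older's inequality, followed by (F2) and \eqref{eq:scalars}, yields
\begin{equation}\label{eq:variance}
\|u^\top(\tilde R-\tilde R_j)u'\|_{L^2}\le Cb/p,\qquad
\|u^\top(\tilde R-\E\tilde R)u'\|_{L^2}\le Cn^{-1/2}.
\end{equation}

Let $\varepsilon=\|n^{-1}\tr\tilde R-1\|_{L^2}$, which is finite. The matrix $\tilde R-\tilde R_j$ has rank at most one, so the variance bound for quadratic forms gives
\[
\|\xi_j^\top\tilde R_j\xi_j-n\|_{L^2}\le C\sqrt n+n\varepsilon .
\]
By \eqref{eq:scalars},
\[
\chi_j-\chi=-\chi\chi_j\frac bp(\xi_j^\top\tilde R_j\xi_j-n).
\]
Now take expectations in $I=\tilde a\Sigma^{-1}\tilde R+(b/p)\sum_j\chi_j\xi_j\xi_j^\top\tilde R_j$. Since $\E\xi_j\xi_j^\top\tilde R_j=\E\tilde R_j$,
\[
I-\tilde R_*^{-1}\E\tilde R=\frac bp\sum_j\E\big\{(\chi_j-\chi)\xi_j\xi_j^\top\tilde R_j+\chi(\tilde R_j-\tilde R)\big\}.
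\]
Apply this identity to $u,u'$. In the first term, use the $L^2$ bound for $\xi_j^\top\tilde R_j\xi_j-n$ and the $L^8$ bounds for $\chi_j$, $u^\top\xi_j$ and $\xi_j^\top\tilde R_ju'$. In the second, use \eqref{eq:variance}. The right side then has norm at most $C(b^2/p)(\sqrt n+n\varepsilon)$. Multiplying by $\tilde R_*$ and using \eqref{eq:scalars} and \eqref{eq:variance}, we obtain
\begin{equation}\label{eq:bootstrap}
\|u^\top(\tilde R-\tilde R_*)u'\|_{L^2}\le C(n^{-1/2}+w^2\varepsilon).
\end{equation}

First let $\tau=0$. Then $\tilde R_*=(1+\mathrm i/n)^{-1}I$, and $C$ depends only on $K$. Averaging \eqref{eq:bootstrap} over the coordinate vectors $u=u'$ gives $\varepsilon\le C(n^{-1/2}+w^2\varepsilon)+1/n$. Our last requirement on $w_0$ is $Cw_0^2\le1/2$. It gives $\varepsilon\le Cn^{-1/2}$.

For general $\tau$, let $R^0$ be the resolvent formed from $Z$ in place of $G$. The matrix $GG^\top-ZZ^\top$ has rank at most $2r$, and $\Sigma^{1/2}-I$ has rank at most $r$. So $R-R^0$ and $\tilde R-R^0$ have rank at most $4r$, and their traces are at most $Cr\le C\sqrt n$ in $L^2$. This proves the trace bound and shows that $\varepsilon\le Cn^{-1/2}$.

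Finally, apply \eqref{eq:bootstrap} to $\Sigma^{-1/2}u$ and $\Sigma^{-1/2}u'$, whose norms are at most one. The matrix $\Sigma^{-1/2}\tilde R_*\Sigma^{-1/2}=\{(1+\mathrm i/n)I+w\tau\}^{-1}$ is within $1/n$ of $(I+w\tau)^{-1}$.
\end{proof}

\subsection{The trait moments}

Write $V=GB+U$, where $B$ has rows $B_j^\top$. Then
\[
\E(V^\top RV\mid G)=\tr(SR)\,\Omega+U^\top RU .
\]
Given $G$, each entry of $V^\top RV$ is a constant plus a linear and a quadratic form in the independent vectors $\sqrt pB_j$. These vectors have bounded fourth moments. The conditional variance of the entry is therefore at most
\[
C\big\{\|G^\top RG/p\|_F^2+\|G^\top RU\|_F^2/p\big\}\le Cn\|(I+S)R\|^2 .
\]
Next, $n^{-1}\tr(SR)=(1-\tilde a\,n^{-1}\tr R)/b$ and $(1-a)/b=\chi$. Lemma~\ref{lem:resolvent} thus shows that $n^{-1}V^\top RV$ is within $Cn^{-1/2}$, in $L^2$, of
\[
T(w)=(1-w\sqrt\phi)\,\Omega+n^{-1}U^\top(I+w\tau)^{-1}U .
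\]
On $\mathcal E$ we have $\|H^{-1}-R\|\le4/n$. Since $\E\|V\|_F^2\le Cn$, it follows that $\E\|\hat T(w)-T(w)\|\one_{\mathcal E}\le Cn^{-1/2}$.

For $k\ge1$, the function $\pi\zeta^k$ vanishes at zero and has derivative $\one\{k=1\}$ there. Hence $\sum_l\mu_{kl}=0$ and $-\sum_l\mu_{kl}w_l=\one\{k=1\}$, which gives $\sum_l\mu_{kl}T(w_l)=M_k(\omega_0)$. Summing the errors over $k$ and $l$ and adding $\Pr(\mathcal E^c)$ proves Lemma~1.\qed

\section{Stability of the moment equations}

\subsection{Polynomial inequalities}

This appendix is deterministic. Let $\omega,\omega'$ be candidates with
\[
\max_{1\le k\le L}\|M_k(\omega')-M_k(\omega)\|\le\epsilon,\qquad 0<\epsilon\le1.
\]
Write $\zeta_i=\zeta(\theta_i)$ and $\pi_i=\pi(\theta_i)$, and use primes for the quantities of $\omega'$. Put $D=\sqrt\phi\,(\Omega'-\Omega)$. Then
\begin{equation}\label{eq:beta}
\sqrt\phi\,\Omega_{XX}(\beta'-\beta)=x^\top Dy-\beta'x^\top Dx .
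\end{equation}
It therefore suffices to fix $v\in\{x,y\}$ and bound $\Delta=|x^\top Dv|$.

For a polynomial $f(\zeta)=\sum_kf_k\zeta^k$ with scalar or vector coefficients, let $|f|=\sum_k\|f_k\|$. If $f,g$ have coefficients in $\R^d$, put
\[
f[i]=\lambda_i^\top f(\zeta_i),\qquad\langle f,g\rangle=\sum_i\pi_i\zeta_i\,f[i]\,g[i],
\]
and define $f[i]'$ and $\langle f,g\rangle'$ from $\omega'$. We have
\[
\sum_{k,l}f_k^\top M_{k+l+1}(\omega)g_l=\sqrt\phi\,f(0)^\top\Omega g(0)+\langle f,g\rangle.
\]
So, whenever $\deg f+\deg g+1\le L$,
\begin{equation}\label{eq:pairing}
\big|f(0)^\top Dg(0)+\langle f,g\rangle'-\langle f,g\rangle\big|\le\epsilon|f||g| .
\end{equation}

Given $t\in(0,1]$ and a set $\mathcal I$ of axes of $\omega$, define
\[
Q_{\mathcal I}(\zeta)=\prod_{i\in\mathcal I:\ \zeta_i>t}(1-\zeta/\zeta_i).
\]
Then $Q_{\mathcal I}(0)=1$ and $0\le Q_{\mathcal I}\le1$ on $[0,t]$. Also, $|Q_{\mathcal I}|$ is at most the product of the numbers $2/\zeta_i$ over its factors. Define $Q'_{\mathcal I}$ from $\omega'$ in the same way.

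\begin{lemma}\label{lem:interpolation}
Suppose that $\omega$ has $r$ axes and satisfies Assumption~3. Let $J$ be any set of $\min(m,r)$ controls. There is a set $\mathcal I$ of $(r-m)_+$ axes with the following property. For every $z\in\R^r$, some control vector $\delta$ supported on $J$ satisfies $\|\delta\|\le C\|z\|$ and $\lambda_i^\top\delta=z_i$ for all $i\notin\mathcal I$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, the columns $J$ of $\Lambda$ have a maximal square submatrix whose determinant is at least $c$ in absolute value. Its entries are bounded, so its inverse is bounded. Let $\mathcal I$ index the remaining rows.
\end{proof}

The next lemma places no restriction on the number of axes of either candidate.

\begin{lemma}\label{lem:onesided}
Let $\omega,\omega'$ be of type II. Let $e=v-\delta$, where $\delta$ is a control vector with $\|\delta\|\le K'$. Let $f=Qe$ for a scalar polynomial $Q$ with $Q(0)=1$ and $2\deg Q+2\le L$. Then
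\begin{equation}\label{eq:onesided}
\Delta\le C\Big\{\Big(\sum_i\zeta_i^2f[i]^2\Big)^{1/2}+\sqrt\epsilon\,|Q|\Big\}.
\end{equation}
In particular, if $\omega$ leaves at most $q$ axes uncovered with bound $K'$ and $2q+2\le L$, then $\Delta\le C\epsilon^{1/(2q+2)}$.
\end{lemma}

\begin{proof}
For type II candidates, $x^\top De=x^\top Dv$. Applying \eqref{eq:pairing} to $(x,f)$ and to $(\zeta f,f)$ gives
\[
\Delta\le|\langle x,f\rangle|+|\langle x,f\rangle'|+\epsilon|f|,\qquad
\langle\zeta f,f\rangle'\le\langle\zeta f,f\rangle+\epsilon|f|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\langle x,f\rangle^2\le\Big(\sum_i\pi_i\,x[i]^2\Big)\langle\zeta f,f\rangle\le C\langle\zeta f,f\rangle,
\]
and the same holds with primes. Since $\langle\zeta f,f\rangle\le C\sum_i\zeta_i^2f[i]^2$, this proves \eqref{eq:onesided}.

For the last claim, take $Q=Q_{\mathcal I}$ with $\mathcal I=\{i:e[i]\ne0\}$. Then $f[i]=0$ whenever $\zeta_i>t$, so $\Delta\le C(t+\sqrt\epsilon\,t^{-q})$. Choose $t=\epsilon^{1/(2q+2)}$.
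\end{proof}

\subsection{The sharp stability bound}

\begin{lemma}\label{lem:stability}
Let $L=2r+3$. Suppose that $\omega,\omega'$ have $r$ axes, satisfy Assumption~3 and are of the same type. Then $\Delta\le C\epsilon^{1/s}$, with $s$ as in Table~1.
\end{lemma}

\begin{proof}
Put $q=(r-m)_+$, and let $\mathcal I,\mathcal I'$ be the sets given by Lemma~\ref{lem:interpolation} for the two candidates.

\medskip\noindent\emph{Case 1: $s=1$.} Here $q=0$. Choose bounded control vectors $\delta,\delta'$ such that the constant polynomials $f=x-\delta$ and $g=v-\delta'$ satisfy $f[i]=0$ and $g[i]'=0$ for all $i$. For type III we have $m\ge2r$, and we give $\delta$ and $\delta'$ disjoint supports. For type IV the control rows of $D$ vanish. In both cases $f^\top Dg=x^\top Dv$, so \eqref{eq:pairing} gives $\Delta\le C\epsilon$.

\medskip\noindent\emph{Case 2: $s=2$.} Again $q=0$, and Lemma~\ref{lem:onesided} applies.

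\medskip\noindent\emph{Case 3: type I.} Let $t=\epsilon^{1/(2q+3)}$ and
\begin{equation}\label{eq:z}
z_i=x[i]/\zeta_i\ \text{ if }\zeta_i>t,\qquad z_i=0\ \text{ otherwise}.
\end{equation}
Then $\|z\|\le C/t$. Take $\delta$ from Lemma~\ref{lem:interpolation} and put $f=Q_{\mathcal I}\cdot(x-\zeta\delta)$. We have $f(0)=x$, $|f|\le Ct^{-q-1}$ and $\|f\|\le C$ on $[0,t]$. Moreover, $f[i]=0$ whenever $\zeta_i>t$. Construct $g$ in the same way from $v$ and $\omega'$. Only axes with $\zeta_i\le t$ contribute to $\langle f,g\rangle$, and only those with $\zeta_i'\le t$ contribute to $\langle f,g\rangle'$. Hence \eqref{eq:pairing} gives $\Delta\le C(t+\epsilon t^{-2q-2})\le Ct$.

\medskip\noindent\emph{Case 4: types II--IV with $q\ge1$.} Let $t=\epsilon^{1/(2q+1)}$. By Lemma~\ref{lem:interpolation}, there are bounded vectors $e=v-\delta$ and $e'=v-\delta'$, with $\delta,\delta'$ control vectors, such that $e[i]=0$ for $i\notin\mathcal I$ and $e'[i]'=0$ for $i\notin\mathcal I'$.

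We first show that either the bound holds or every axis in $\mathcal I$ can be isolated by a polynomial. For $i\in\mathcal I$, let $f^{(i)}=Q_{\mathcal I\setminus\{i\}}\,e$. Then $f^{(i)}[j]=0$ for all $j\ne i$ with $\zeta_j>t$. Since $\sqrt\epsilon\,t^{1-q}=t^{3/2}\le t$, inequality \eqref{eq:onesided} gives
\[
\Delta\le C\big(\zeta_i\,|f^{(i)}[i]|+t\big).
\]
If $\zeta_i\le t$ or $\zeta_i|f^{(i)}[i]|\le t$ for some $i\in\mathcal I$, then $\Delta\le Ct$ and we are done. The same reasoning applies to $\omega'$. We may therefore assume that
\begin{equation}\label{eq:nondegenerate}
\zeta_i>t\quad\text{and}\quad|f^{(i)}[i]|>t/\zeta_i\qquad(i\in\mathcal I),
\end{equation}
and likewise for $\omega'$. It follows that $f^{(i)}[j]=0$ for every $j\ne i$.

Let $\bar\zeta=\max_{i\in\mathcal I}\zeta_i$ and $\bar\zeta'=\max_{i\in\mathcal I'}\zeta_i'$. Exchanging the candidates if necessary, assume that $\bar\zeta\le\bar\zeta'$. Define $z$ by \eqref{eq:z} with the present $t$, take the corresponding $\delta_z$ from Lemma~\ref{lem:interpolation}, and put
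\[
P=\delta_z+\sum_{i\in\mathcal I}\frac{z_i-\lambda_i^\top\delta_z}{f^{(i)}[i]}\,f^{(i)},\qquad
f=x-\zeta P,\qquad g=Q'_{\mathcal I'}\,e' .
\]
Then $P[i]=z_i$ for all $i$, so $f[i]=x[i]\,\one\{\zeta_i\le t\}$. Since $g$ is bounded on $[0,t]$, we get $|\langle f,g\rangle|\le Ct$. Also, $g[i]'=0$ for every $i$, so $\langle f,g\rangle'=0$.

By \eqref{eq:nondegenerate}, each coefficient multiplying $f^{(i)}$ in $P$ is at most $C\bar\zeta/t^2$ in absolute value, and $|f^{(i)}|\le Ct^{1-q}$. Using $\bar\zeta>t\ge t^q$ to absorb the terms $x$ and $\delta_z$, we obtain
\[
|f|\le C\,\bar\zeta\,t^{-q-1},\qquad|g|\le C\,t^{1-q}/\bar\zeta'.
\]
Thus $|f||g|\le Ct^{-2q}$. Finally, $f(0)^\top Dg(0)=x^\top De'=x^\top Dv$. So \eqref{eq:pairing} gives $\Delta\le C(t+\epsilon t^{-2q})\le Ct$.

\medskip
Every polynomial to which \eqref{eq:pairing} was applied has degree at most $r+1$, as required.
\end{proof}

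\section{Models that cannot be distinguished}

\subsection{From matching moments to total variation}

A \emph{pair of order $s$} consists of two finite lists $(\vartheta_i,\lambda_i)_i$ and $(\vartheta'_i,\lambda'_i)_i$ in $(0,\infty)\times\R^d$, together with a symmetric matrix $D$ with $D_{XY}\ne0$. None of these depends on $n$, and they satisfy
\begin{equation}\label{eq:matching}
\one\{k=1\}D+\sum_i(\vartheta_i')^k\lambda_i'\lambda_i'^\top-\sum_i\vartheta_i^k\lambda_i\lambda_i^\top=0,\qquad1\le k<s .
\end{equation}
Call a list of length $r$ \emph{relevant} if, in the matrix with rows $\lambda_i^\top$, any $\min(m,r)$ control columns are linearly independent.

Given a pair, let $\Omega$ be diagonal, with entry $2h^2$ where the corresponding row of $D$ is nonzero and entry $0$ elsewhere. For $0<\eta\le\min(1,1/\|D\|)$, let
\[
\Omega'=\Omega+\eta h^2\rho_sD .
\]
Then $0\preceq\Omega'\preceq3I$ and $h^2\le\Omega'_{XX}\le3h^2$. The two causal effects satisfy
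\begin{equation}\label{eq:separation}
\beta=0,\qquad \eta|D_{XY}|\rho_s/3\le|\beta'|\le1 .
\end{equation}

\begin{lemma}\label{lem:tv}
Fix a pair of order $s$, and let $K$ be sufficiently large in terms of the pair. There are two priors on models satisfying Assumptions~1--2, with genetic covariances $\Omega$ and $\Omega'$ and with numbers of axes equal to the lengths of the two lists. A relevant list gives a prior on models that also satisfy Assumption~3. The two marginal laws of $(G,V)$ are within total variation distance $C\eta+o(1)$, uniformly in $p$ and $h$, where $C$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
Put $t=\eta\sqrt\phi\,h^2\rho_s$, so that $t\le\eta n^{-1/(2s)}\to0$. Let $W=(S-I)/\sqrt\phi$. We describe the prior for the first list, whose length we call $r$. The second is constructed in the same way.

\medskip\noindent\emph{Step 1: genotypes.} Let $\mathcal A$ be the compact set of $n\times r$ matrices $A=(A_1,\dots,A_r)$ with $\|A^\top A/n-I\|\le1/2$. Given $A\in\mathcal A$, draw the $G_j$ independently from $N(0,\Sigma_A)$, where
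\[
\Sigma_A^{-1}=I-\frac t{\sqrt{np}}\sum_i\vartheta_iA_iA_i^\top .
\]
The matrix $\Sigma_A-I$ is positive semidefinite, has the same range as $A$, and has norm at most $Ct\sqrt\phi$. So Assumption~1 holds. Relative to the standard normal law, $G$ has density
\[
\varphi(A)\exp\Big(\frac t2\sum_i\vartheta_iA_i^\top WA_i\Big),
\]
where $\varphi$ is positive, continuous and free of $G$. Give $A$ the prior density proportional to $\one_{\mathcal A}(A)\varphi(A)^{-1}e^{-\|A\|_F^2/2}$. Relative to the standard normal law for $G$ and Lebesgue measure for $A$, the joint law $\mathbb P$ of $(G,A)$ has density proportional to
\[
\one_{\mathcal A}(A)\exp\Big\{-\frac12\sum_iA_i^\top(I-t\vartheta_iW)A_i\Big\}.
\]

\medskip\noindent\emph{Step 2: a conditionally normal approximation.} By (F1), there is $C_2$ such that $\|W\|\le C_2$ with probability tending to one, both under $\mathbb P$ and for standard normal $G$. Define a law $\mathbb Q$ as follows. Let $G$ be standard normal. Given $G$, draw the $A_i$ independently from $N\{0,(I-t\vartheta_iW)^{-1}\}$ if $\|W\|\le C_2$, and from $N(0,I)$ otherwise. These covariances are $I+O(t)$, so $A^\top A/n\to I$ in $\mathbb Q$-probability. Hence
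\[
\mathcal F=\{\|W\|\le C_2,\ A\in\mathcal A\}
\]
has probability tending to one under both laws.

Choose a smooth function $f$, supported on $[-2C_2,2C_2]$, such that $|f'|\le Ct$ and $f(u)=-\frac12\sum_i\log(1-t\vartheta_iu)$ for $|u|\le C_2$. Let $\psi(G)=\tr f(W)$. On $\mathcal F$,
\[
d\mathbb P/d\mathbb Q=z_n\,e^{\psi-\E_{\mathbb Q}\psi}
\]
for a constant $z_n$. A log-determinant of this kind also appears in Onatski, Moreira, and Hallin (2013).

The gradient of $\psi$ is $2(np)^{-1/2}f'(W)G$. Its squared Frobenius norm is
\[
4n^{-1}\tr\{f'(W)^2(I+\sqrt\phi\,W)\}\le Ct^2.
\]
By (F3) and Jensen's inequality, $\E_{\mathbb Q}(e^{\psi-\E_{\mathbb Q}\psi}-1)^2\le e^{Ct^2}-1\to0$. Integrating the density ratio over $\mathcal F$ now gives $z_n\to1$. Therefore the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero.

\medskip\noindent\emph{Step 3: traits.} Choose $K_1$, depending only on the pair, such that
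\[
\Psi=K_1I-\Omega-\sum_i\lambda_i\lambda_i^\top
\]
and its primed counterpart are both at least $I$. Let $E$ be an independent standard normal $n\times d$ matrix. Put
\[
U=\sum_iA_i\lambda_i^\top+E\Psi^{1/2},\qquad B_j\sim N(0,\Omega/p).
\]
Under $\mathbb P$, each value of $(A,E)$ specifies a model. For large $K$, Assumption~2 holds with prior probability tending to one.

Let $O$ be the matrix of orthonormal axes of this model. Its loading matrix $O^\top U/\sqrt n$ equals $O^\top A/\sqrt n$ times the matrix with rows $\lambda_i^\top$, plus $O_p(n^{-1/2})$. All singular values of $O^\top A/\sqrt n$ are at least $2^{-1/2}$. So for a relevant list and large $K$, Assumption~3 also holds with probability tending to one. At the end we condition each prior on the required assumptions, which changes the law of the data by $o(1)$.

\medskip\noindent\emph{Step 4: comparison.} By Step~2, we may generate $(G,A)$ from $\mathbb Q$ for each list. Then $G$ has the same law in both cases. Condition on a value of $G$ with $\|W\|\le C_2$, and express the columns of $V$ in an orthonormal eigenbasis of $W$. The rows become independent centered normal vectors. The row belonging to the eigenvalue $u$ has covariance
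\begin{align*}
\Xi(u)&=(1+\sqrt\phi\,u)\Omega+\Psi+\sum_i\frac{\lambda_i\lambda_i^\top}{1-t\vartheta_iu}\\
&=K_1I+\sqrt\phi\,u\,\Omega+\sum_{k\ge1}(tu)^k\sum_i\vartheta_i^k\lambda_i\lambda_i^\top .
\end{align*}
Since $S\succeq0$, the first line shows that $\Xi(u)\succeq I$. The same holds for the covariance $\Xi'(u)$ from the second list. We have $\sqrt\phi\,(\Omega'-\Omega)=tD$, so \eqref{eq:matching} gives $\|\Xi'(u)-\Xi(u)\|_F\le Ct^s$.

For one row, the sum of the two Kullback--Leibler divergences is
\[
\tfrac12\tr\{\Xi^{-1}(\Xi'-\Xi)\,\Xi'^{-1}(\Xi'-\Xi)\}\le\tfrac12\|\Xi'-\Xi\|_F^2 .
\]
The conditional divergence is therefore at most $Cnt^{2s}\le C\eta^2$. Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Three constructions}

\noindent\textbf{Construction 1.} Let $m_*=\min(m,r)$ and $\nu\in\{2r,2r+1\}$. Put $a_i=\binom\nu i/i$ for $1\le i\le\nu$. The $\nu$th finite difference annihilates polynomials of degree below $\nu$, so
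\begin{equation}\label{eq:difference}
\sum_{i=1}^\nu(-1)^{i+1}a_i\,i^k=\one\{k=1\},\qquad1\le k\le\nu .
\end{equation}
For $\sigma\in\{0,1\}$, define
\[
P_j(\vartheta)=\vartheta^\sigma\sum_{k=0}^{m_*-1}(j\vartheta)^k,\qquad P=(1,1,P_1,\dots,P_m)^\top .
\]
Place the point $(i,\sqrt{a_i}\,P(i))$ in the first list if $i$ is even and in the second if $i$ is odd. Put $D=-P(0)P(0)^\top$, so that $D_{XY}=-1$. The entries of $PP^\top$ have degree at most $2(m_*-1+\sigma)$. By \eqref{eq:difference}, this is a pair of order
\[
s=\nu-2(m_*+\sigma)+3 .
\]
The first list has length $r$ and the second has length $\nu-r$. A list of length $r$ is relevant. Indeed, up to positive row factors, any $m_*$ control columns are the product of an $r\times m_*$ Vandermonde matrix of full column rank and an invertible Vandermonde matrix. If $\sigma=1$, the control rows of $D$ vanish, so $\Omega$ and $\Omega'$ are of type IV.

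\medskip\noindent\textbf{Construction 2.} Let $m\ge r$ and set all $\vartheta_i=\vartheta_i'=1$. Let $\Lambda_N=(j^{i-1})_{i\le r,\,j\le m}$, and let $u\in\R^r$ be a unit vector. Take the vectors in the two lists to be the rows of
\[
(u,\ u,\ \Lambda_N)\qquad\text{and}\qquad(2u,\ 2u,\ \Lambda_N/2).
\]
Both lists are relevant. Define $D$ by \eqref{eq:matching} with $k=1$. Then $D_{XY}=-3$ and $D_{XN}=D_{YN}=0$. This is a pair of order $2$, and $\Omega,\Omega'$ are of type II.

\medskip\noindent\textbf{Construction 3.} Let $r\le m\le2r-1$ and again set all $\vartheta_i=\vartheta_i'=1$. Let $J$ be the $r\times r$ matrix with entries $1/\{r(i+j)\}$. It is symmetric with $\|J\|\le1/2$. All its square submatrices are nonsingular, by Cauchy's determinant formula. Define the $2r\times r$ matrices
\[
\Gamma=\begin{pmatrix}I\\ J\end{pmatrix}(I-J^2)^{-1/2},\qquad
\Gamma'=\begin{pmatrix}J\\ I\end{pmatrix}(I-J^2)^{-1/2}.
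\]
Any $r$ rows of either matrix are linearly independent, and
\[
\Gamma\Gamma^\top-\Gamma'\Gamma'^\top=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
\]
In each matrix, assign the first row to both $X$ and $Y$ and the next $m$ rows to the controls. The columns of the resulting $d\times r$ matrices form two relevant lists. Define $D$ by \eqref{eq:matching} with $k=1$. Then $D_{XY}=1$, $D_{XN}=D_{YN}=0$, and $D_{NN}$ is diagonal. This is a pair of order $2$, and $\Omega,\Omega'$ are of type III.

\section{Proofs of Theorems 1 and 2}

Write $\hat\epsilon=\dist(\omega_0)$. For any two candidates, $\sqrt\phi\,\|\Omega'-\Omega\|\le C$. The rate bounds in Lemmas~\ref{lem:onesided} and~\ref{lem:stability} therefore hold for every $\epsilon\ge0$ if $\epsilon$ is replaced by $\min(1,\epsilon)$.

\subsection{Proof of Theorem 1}

\emph{Upper bound.} The true candidate belongs to the set over which $\dist$ is minimized. So the moments of $\hat\omega$ and $\omega_0$ differ by at most $2\hat\epsilon$. Apply Lemma~\ref{lem:stability} and \eqref{eq:beta} with $\omega=\omega_0$ and $\omega'=\hat\omega$. Since $\Omega_{XX}\ge h^2$ and $|\hat\beta|\le K$,
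\[
|\hat\beta-\beta|\le\frac{C\min(1,\hat\epsilon)^{1/s}}{\sqrt\phi\,h^2}.
\]
Lemma~1 and Jensen's inequality give $\E\min(1,\hat\epsilon)^{1/s}\le Cn^{-1/(2s)}$. Together with $|\hat\beta-\beta|\le2K$, this yields $\E|\hat\beta-\beta|\le C\rho_s$.

\medskip\noindent\emph{Lower bound.} For each entry $s$ of Table~1, there is a pair of order $s$ with two relevant lists of length $r$ and genetic covariances of the required type:
\begin{itemize}
\item For type I, use Construction~1 with $\nu=2r$ and $\sigma=0$. Its order is $2(r-m)_++3$.
\item For the odd entries of types II--IV, use Construction~1 with $\nu=2r$ and $\sigma=1$. Its order is $2(r-m)_++1$.
\item For the entries equal to $2$, use Construction~2 for type II and Construction~3 for type III.
\end{itemize}
Fix $\eta$ so small that the distance in Lemma~\ref{lem:tv} is at most $1/2$ for large $n$. For any estimator, the probabilities of an error of at least $|\beta'|/2$ under the two priors then sum to at least $1/2$. Its maximum risk is therefore at least $|\beta'|/8$, which is at least $c\rho_s$ by \eqref{eq:separation}. The same bound on error probabilities rules out uniform consistency unless $\rho_s\to0$.\qed

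\subsection{Proof of Theorem 2}

Let $\epsilon_n=C_1/(\alpha\sqrt n)$, which is less than one for large $n$.

(i) The interval contains $\beta$ whenever $\hat\epsilon\le\epsilon_n$. By Lemma~1 and Markov's inequality, this fails with probability at most $\alpha$.

(ii) The moments of every accepted candidate are within $\epsilon_n+\hat\epsilon$ of those of $\omega_0$. Apply Lemma~\ref{lem:onesided} and \eqref{eq:beta} with $\omega=\omega_0$. The length of the interval is at most
\[
\min\Big\{2K,\ \frac{C\min(1,\epsilon_n+\hat\epsilon)^{1/(2q+2)}}{\sqrt\phi\,h^2}\Big\}.
\]
Lemma~1 and Jensen's inequality give the claim.

(iii) We use the two-point argument for confidence intervals (Low 1997). Construction~1 with $\nu=2r+1$ and $\sigma=1$ is a pair of order $2q+2$ with type IV covariances. Its first list is relevant and has length $r$, and its second has length $r+1$. Choose $\eta$ so that the distance in Lemma~\ref{lem:tv} is at most $(1-2\alpha)/2$ for large $n$.

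The interval covers $0$ with probability at least $1-\alpha$ under the first prior, and covers $\beta'$ with probability at least $1-\alpha$ under the second. Under the first prior it therefore covers both with probability at least $(1-2\alpha)/2$. By \eqref{eq:separation}, its expected length under that prior is at least $c\rho_{2q+2}$. That prior is concentrated on type IV models with $r$ axes that satisfy Assumptions~1--3, which proves the claim.\qed

\end{document}
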